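# A Sharp NP-Hardness Threshold for Sparse Approximation With Random Amplitudes and Small Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how well a polynomial time algorithm can fit the measurements of a $K$-sparse signal when the support and the real sensing matrix (with unit-norm columns) are arbitrary, and only the nonzero amplitudes are random. Let the amplitudes be i.i.d. copies of a symmetric, unit variance random variable $g$, and allow the output $LK$ terms, with $L$ fixed. For small noise, the limit on the squared residual per unit of signal energy is $\Phi(L)=1-\min_{\tau\ge0}\{\mathbb E(|g|-\tau)_+^2+L\tau^2\}$. A reweighted Newton-type filter followed by sampling attains it in expectation, up to terms that vanish with the noise level and with $1/K$. Unless NP = RP, no polynomial time algorithm improves on it by a constant, at any fixed positive level of bounded, possibly signal dependent noise. For $L=1$, the limit is $1/2$ for Bernoulli amplitudes and about $0.337$ for Gaussian amplitudes. For Bernoulli amplitudes without noise, the threshold is located within a factor of two, with the lower bound holding already for tight frames.**

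***Index Terms*—Compressed sensing, hardness of approximation, power series, random amplitudes, sparse approximation.**

## I. Introduction

Given $\mathbf y=\mathbf{Ax}+\mathbf e$ with $\mathbf A\in\mathbb R^{m\times N}$ and a $K$-sparse $\mathbf x$, greedy and thresholding algorithms attempt to solve

$$\min_{\mathbf z}\|\mathbf y-\mathbf{Az}\|_2^2\quad\text{subject to}\quad\|\mathbf z\|_0\le s, \tag{1}$$

where $s=K$, or $s=LK$ if the sparsity is relaxed. Bapat and Chakraborty [1] unify a family of such algorithms by filtering the residual through a power series $q(\mathbf{AA}^T)$. Their guarantees need small restricted isometry constants (RICs). Their simulations rank the algorithms differently for Gaussian and for Bernoulli ($\pm1$) amplitudes, which leads them to suggest adapting $q$ to the problem. We ask how far any such adaptation can go. *Without an RIC assumption, what is the best guarantee that an efficient algorithm can extract from the amplitude distribution?*

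Problem (1) is NP-hard [2]. It is also hard to approximate [3], even with relaxed sparsity under stronger complexity assumptions [4], [5]. In these reductions the solution has specially structured amplitudes, typically all equal, so they do not apply to random amplitudes. Randomness in the signal is known to help. Random signs and supports give much better guarantees for incoherent matrices [6], [7], and random supports allow efficient prediction for essentially arbitrary matrices [8]. We are not aware of an earlier NP-hardness result for (1) in which the amplitudes are drawn independently after the matrix and the support have been fixed.

For a symmetric amplitude law $\mu$ of unit variance and $g\sim\mu$, define

$$\Phi_\mu(L):=1-\min_{\tau\ge0}\left\{\mathbb E(|g|-\tau)_+^2+L\tau^2\right\}. \tag{2}$$

We prove the following for matrices with unit-norm columns.

1. An expected squared residual of $\Phi_\mu(L)K$, up to noise and lower order terms, is attainable on every matrix and every support (Theorem 4.1).
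2. For all fixed $L,\eta,\epsilon>0$, attaining $(\Phi_\mu(L)-\epsilon)K$ under every noise with $\|\mathbf e\|_2\le\eta\sqrt K$ would imply NP = RP. This holds even if the true columns are orthonormal and the algorithm succeeds only with probability $\epsilon$ (Theorem 4.2).
3. For Bernoulli amplitudes, $\Phi_\mu(L)=1/(1+L)$. Improving on $1/(1+2L)$ by a constant would imply NP = RP even for noiseless data and tight frames (Theorem 4.3).

The upper bound combines known ideas: Maurey's sampling argument [9], [10] and the relaxation and rounding approach of [11]. The main contribution is the matching lower bound.

Its difficulty is that a reduction must produce $\mathbf y$ without knowing the support, although the amplitudes must be independent of the matrix. Absorbing random signs into the columns would violate this independence. We instead construct measurements whose distribution is the same for every valid support, in the spirit of zero-knowledge simulation [12]. The outer structure follows Feige's multi-prover reduction [13]. The inner structure uses a finite analogue of free products of positive definite functions [14], together with the homology covers used in [15].

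## II. Proposed Algorithm

### A. Notations and Assumptions

All vectors are real, and all columns of $\mathbf A$ have unit norm. By $PS(\mathbf y,\mathbf A,T)$ we denote a least squares fit to $\mathbf y$ supported in $T$. The quadratic Wasserstein distance is $W_2$. Permutations are identified with their matrices. For $\tau\ge0$, let

$$c_\tau(t):=\operatorname{sign}(t)\min(|t|,\tau),\qquad \rho_\tau(t):=2t\,c_\tau(t)-c_\tau(t)^2=t^2-(|t|-\tau)_+^2 .$$

The function $\rho_\tau$ is $2\tau$-Lipschitz. Throughout, $\mu$ is symmetric with unit variance.

A *$(\mu,\eta)$-instance* consists of a fixed matrix $\mathbf A$, a fixed set $S$ of $K$ indices, and the random vector $\mathbf y=\mathbf{Ax}+\mathbf e$. Here $\mathbf x$ vanishes outside $S$ and has i.i.d. entries of law $\mu$ on $S$. The noise satisfies $\|\mathbf e\|_2\le\eta\sqrt K$ and may depend on $\mathbf x$, as in [1]. Note that $\mathbb E\|\mathbf{Ax}\|_2^2=K$. An algorithm receives $\mathbf A$, $\mathbf y$ and $K$.

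### B. Proposed Reweighted Filter Algorithm

Table I applies the Newton-step filter $q(t)=(1+t)^{-1}$ of [1], [16] to a matrix with reweighted columns, and selects the support by sampling.

**TABLE I. Reweighted Filter With Sampling**

| |
|---|
| **Input:** $\mathbf A$, $\mathbf y$, output sparsity $s$. Put $q(t)=(1+t)^{-1}$. |
| 1. Minimize $\mathbf y^Tq(\mathbf{A\Theta A}^T)\mathbf y$ over $\mathbf\Theta=\operatorname{diag}(\theta_j)$ with $\theta_j\ge0$ and $\sum_j\theta_j=s$. |
| 2. Draw $s$ independent indices with probabilities $\theta_j/s$, and let $T$ be the set drawn. |
| **Output:** $\widehat{\mathbf x}=PS(\mathbf y,\mathbf A,T)$. |

The ridge regression identity gives

$$\mathbf y^Tq(\mathbf{A\Theta A}^T)\mathbf y=\min_{\mathbf w}\Big\{\|\mathbf y-\mathbf{Aw}\|_2^2+\sum_j w_j^2/\theta_j\Big\}, \tag{3}$$

where $w_j=0$ whenever $\theta_j=0$. For a given $\mathbf w\ne\mathbf 0$, the best weights are $\theta_j=s|w_j|/\|\mathbf w\|_1$. Hence Step 1 is equivalent to

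$$\min_{\mathbf w}\ \|\mathbf y-\mathbf{Aw}\|_2^2+\|\mathbf w\|_1^2/s. \tag{4}$$

This is a convex quadratic program, so the algorithm runs in polynomial time.

## III. Preliminaries

**Lemma 3.1:** The minimizer $\tau$ in (2) satisfies $\mathbb E(|g|-\tau)_+=L\tau$, and

$$\Phi_\mu(L)=\mathbb E\rho_\tau(g)-L\tau^2=\mathbb E\,c_\tau(g)^2+L\tau^2 .$$

*Proof:* The objective in (2) is strictly convex and has negative slope at zero. Setting its derivative to zero gives the first claim. The first expression for $\Phi_\mu$ follows from $\mathbb Eg^2=1$. The second follows from $\rho_\tau(t)=c_\tau(t)^2+2\tau(|t|-\tau)_+$. ∎

**Lemma 3.2** (Label Cover [13], [17], [18]): For every $k\ge2$ and $\gamma>0$, there are finite sets $\Lambda,\Sigma$ and integers $d_V\ge1$, $d_W\ge k$ for which the following problem is NP-hard. The input is a simple bipartite graph on $V\cup W$, with all degrees equal to $d_V$ on $V$ and $d_W$ on $W$. Each edge $vw$ carries a map $\pi_{vw}:\Lambda\to\Sigma$ whose fibers have equal size. Labels $\lambda_v\in\Lambda$ and $\ell_w\in\Sigma$ satisfy the edge if $\pi_{vw}(\lambda_v)=\ell_w$. One must distinguish between two cases:

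- YES: some labeling satisfies every edge.
- NO: every labeling satisfies at most a fraction $\gamma$ of the edges.

This is the parallel repetition of the clause–variable game for 3SAT-5. To get equal fibers, list twice each of the three assignments that satisfy exactly one literal of a clause. This does not change the value of the game.

**Definition 3.1:** A *gadget* consists of finite sets $\mathcal C_{\ell,i}$ of unit vectors, for $(\ell,i)\in\Sigma\times[k]$, and a finite set of *targets*, all in one Euclidean space. A selection of vectors from the sets $\mathcal C_{\ell,i}$ is *conflict-free* if no label $\ell$ is used with two different positions $i$.

A gadget and a Label Cover instance define a matrix as follows. Let $K=|V|$. Let $\mathcal H$ list all tuples $h=(w;v_1,\ldots,v_k)$ in which $v_1,\ldots,v_k$ are distinct neighbors of $w$. Every $v\in V$ lies in the same number $d$ of tuples, so $k|\mathcal H|=dK$. By repeating all tuples equally often, we make $kd$ a perfect square.

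The matrix $\mathbf A$ has one block of rows for each tuple. A column is specified by a vertex $v$, a label $\lambda\in\Lambda$, and a choice of $\mathbf c_h\in\mathcal C_{\pi_{vw}(\lambda),i}$ for each tuple $h=(w;v_1,\ldots,v_k)$ with $v_i=v$. The column equals $\mathbf c_h/\sqrt d$ on these $d$ blocks and is zero elsewhere. It has unit norm, and $m,N=O(K)$ for fixed parameters. Given a target $\mathbf t_h$ for each tuple, put

$$\mathbf y=\sqrt{k/d}\,(\mathbf t_h)_{h\in\mathcal H}. \tag{5}$$

**Lemma 3.3:** Let $f$ be convex and nonincreasing on $[0,\infty)$, with $f(0)\le2$. Suppose that every target has squared distance at least $f(n)$ from the span of every conflict-free selection of $n$ vectors. Then in the NO case, for all targets, all $n_0\ge1$ and all $\mathbf z$ with $\|\mathbf z\|_0\le LK$,

$$\frac1K\|\mathbf y-\mathbf{Az}\|_2^2\ \ge\ f(kL)-\frac{2kL}{n_0}-2k^2n_0^2\gamma .$$

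*Proof:* Let $n_h$ count the columns used by $\mathbf z$ at the vertices of $h$. Since $\sum_hn_h=d\|\mathbf z\|_0$, the average of $n_h$ is at most $kL$. Thus $n_h>n_0$ for at most a fraction $kL/n_0$ of the tuples.

Let $\delta$ be the fraction of tuples that have $n_h\le n_0$ and contain a conflict. Give each $v$ a uniformly random label among those of its used columns, or any label if there are none. Give each $w$ the projected label of a random neighbor.

The expected fraction of satisfied edges is the probability that two independent neighbors of a random $w$ have equal projected labels. Requiring the neighbors to be distinct cannot increase this probability. A distinct pair can be sampled by choosing a random tuple and two random positions in it. Hence $\gamma\ge\delta/(k^2n_0^2)$.

On every remaining tuple, the block of $\mathbf{Az}$ lies in the span of a conflict-free selection of at most $n_h$ vectors. That block contributes at least $(k/d)f(n_h)=Kf(n_h)/|\mathcal H|$ to the squared residual. The claim follows from $f\le2$ and Jensen's inequality. ∎

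A graph *covers* another if it maps onto it by a homomorphism that is bijective on each neighborhood. In a finite connected graph with a base node $o$, a *tag* of a node $\alpha$ is a set of edges whose odd-degree nodes are exactly $\{o\}\Delta\{\alpha\}$, where $\Delta$ denotes symmetric difference.

**Lemma 3.4:**

(a) For an edge $\alpha\beta$, the map $E\mapsto E\Delta\{\alpha\beta\}$ is a bijection from the tags of $\alpha$ to those of $\beta$.

(b) If $E$ and $E'$ are tags of two nodes, then $|E\Delta E'|$ is at least the distance between the nodes.

(c) Every finite connected simple graph has finite connected covers of arbitrarily large girth.

*Proof:* Part (a) is immediate. For (b), two distinct nodes are the only odd-degree nodes of $E\Delta E'$, so this set contains a path between them.

For (c), join the tagged nodes by the bijections in (a). This gives a finite cover. A cycle in it projects to a closed non-backtracking walk that uses each edge an even number of times. That walk contains a cycle and traverses each of its edges at least twice, so the girth at least doubles. Take a connected component and repeat. ∎

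The next lemma is the core of the paper. In part (a), the law of the target does not depend on the label.

**Lemma 3.5:** Let $r,R\ge1$ and $b\ge2$ be integers, $k=rb$ and $0<p<1$. Let $\bar{\mathbf g}\in\mathbb R^r$ satisfy $\|\bar{\mathbf g}\|_2^2\le2r$, and put $\mathbf g^*=\bar{\mathbf g}\otimes\mathbf 1_b$. For every finite $\Sigma$, there is a gadget with the following properties.

(a) For each $\ell$, there are a random matrix $\mathbf M_\ell$ and random targets $\mathbf t_{\ell,\sigma}$, one for each permutation $\sigma$ of $[k]$, on a common probability space. The columns of $\mathbf M_\ell$ are orthonormal, and the $i$th lies in $\mathcal C_{\ell,i}$. The law $\mathcal P_\sigma$ of $\mathbf t_{\ell,\sigma}$ does not depend on $\ell$, and

$$\|\mathbf t_{\ell,\sigma}-\mathbf M_\ell\,\sigma\mathbf g^*/\sqrt k\|_2\le2\sqrt p .$$

(b) For every $\tau\ge0$, the squared distance from any target to the span of any conflict-free selection of $n$ vectors is at least

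$$f(n)=\frac1r\sum_{j=1}^r\rho_\tau(\bar g_j)-\frac{n\tau^2}{k}\Big(\frac b{b-1}\Big)^R-2n(1-p)^R. \tag{6}$$

*Proof:* *Step 1: A graph of isometries.* By Lemma 3.4(c), the complete bipartite graph between $\Sigma$ and the permutations of $[k]$ has a finite cover $\mathcal G_0$ of girth greater than $2R$. Nodes over $\ell$ are called *frame nodes of label $\ell$*. Nodes over $\sigma$ are called *target nodes of type $\sigma$*. Let

$$\mathcal E=\mathbb R^r\otimes\bigotimes_{\alpha}\mathbb R^b ,$$

with one factor $\mathbb R^b$ for each frame node $\alpha$ of $\mathcal G_0$. Put $\mathbf u=\mathbf 1_b/\sqrt b$ and identify $\mathbb R^k=\mathbb R^r\otimes\mathbb R^b$. Define three isometric embeddings:

- $\mathbf J:\mathbb R^r\to\mathbb R^k$ maps $\mathbf v$ to $\mathbf v\otimes\mathbf u$.
- $\mathbf I_\alpha:\mathbb R^k\to\mathcal E$ places its argument in the factor $\mathbb R^r$ and the factor of $\alpha$, and places $\mathbf u$ in all other factors.
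- $\mathbf I_0=\mathbf I_\alpha\mathbf J$, which does not depend on $\alpha$.

Let $\sigma^\alpha$ be the permutation matrix on $\mathcal E$ that acts as $\sigma$ on the factor $\mathbb R^r$ and the factor of $\alpha$, and as the identity on the others. Thus $\sigma^\alpha\mathbf I_\alpha=\mathbf I_\alpha\sigma$.

Consider all pairs consisting of a node of $\mathcal G_0$ and a permutation matrix $\mathbf P$ on $\mathcal E$. For each edge from a frame node $\alpha$ to a target node $\beta$ of type $\sigma$, join $(\alpha,\mathbf P)$ to $(\beta,\mathbf P\sigma^\alpha)$. Let $\mathcal G$ be a connected component of this finite cover of $\mathcal G_0$.

Attach the isometry $\mathbf F=\mathbf{PI}_\alpha$ to the frame node $(\alpha,\mathbf P)$. Attach $\mathbf T=\mathbf{PI}_0$ to the target node $(\beta,\mathbf P)$. Along every edge whose target node has type $\sigma$, we then have

$$\mathbf T=\mathbf F\sigma\mathbf J. \tag{7}$$

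*Step 2: The gadget and part (a).* Let $\boldsymbol\psi_0=(\sqrt{1-p},\sqrt p,0)$ and $\boldsymbol\psi_1=(\sqrt{1-p},0,\sqrt p)$. For a set $E$ of edges of $\mathcal G$, let $\boldsymbol\psi(E)$ be the tensor product, over all edges of $\mathcal G$, of $\boldsymbol\psi_1$ for edges in $E$ and $\boldsymbol\psi_0$ for the others.

With $\boldsymbol\delta_i$ the $i$th standard basis vector, let $\mathcal C_{\ell,i}$ consist of the vectors $\mathbf F\boldsymbol\delta_i\otimes\boldsymbol\psi(E)$, over all frame nodes of label $\ell$ and all their tags $E$. The targets are the vectors $(\mathbf T\bar{\mathbf g}/\sqrt r)\otimes\boldsymbol\psi(E)$, over all tagged target nodes.

Choose a uniformly random tagged frame node of label $\ell$, and let $\mathbf M_\ell$ have columns $\mathbf F\boldsymbol\delta_i\otimes\boldsymbol\psi(E)$. Move to its unique neighbor of type $\sigma$, changing the tag as in Lemma 3.4(a). Let $\mathbf t_{\ell,\sigma}$ be the resulting target.

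This move is a bijection onto the tagged target nodes of type $\sigma$. The resulting tagged node is therefore uniform among them, whatever $\ell$ is. By (7), $\mathbf T\bar{\mathbf g}/\sqrt r=\mathbf F\sigma\mathbf g^*/\sqrt k$, and this vector has norm at most $\sqrt2$. Since $\|\boldsymbol\psi_0-\boldsymbol\psi_1\|_2=\sqrt{2p}$, part (a) follows.

*Step 3: Discarding distant vectors.* Fix a target with node $\beta_0$, isometry $\mathbf T$ and tag $E_0$. Put $\mathbf t^\circ=\mathbf T\bar{\mathbf g}/\sqrt r$. Write the selected vectors as $\mathbf a_j\otimes\boldsymbol\psi(E_j)$, $j\in[n]$. Call $j$ *near* if its frame node is within distance $R$ of $\beta_0$. Let $D$ be the squared distance from $\mathbf t^\circ$ to the span of the near $\mathbf a_j$. Then $D\le2$.

Let $\omega$ be a random set containing each edge of $\mathcal G$ independently with probability $p$. Let $\mathbf b_\omega$ be the tensor product of basis vectors of $\mathbb R^3$ that uses the first basis vector off $\omega$, the second on $\omega\setminus E_0$, and the third on $\omega\cap E_0$. These vectors are orthonormal, and

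$$\langle\mathbf b_\omega,\boldsymbol\psi(E)\rangle=\sqrt{\Pr(\omega)}\;\mathbb 1[\omega\cap(E\Delta E_0)=\emptyset].$$

Hence, for all coefficients $z_j$,

$$\Big\|\mathbf t^\circ\otimes\boldsymbol\psi(E_0)-\sum_jz_j\mathbf a_j\otimes\boldsymbol\psi(E_j)\Big\|_2^2\ \ge\ \mathbb E_\omega\Big\|\mathbf t^\circ-\sum_{j:\ \omega\cap(E_j\Delta E_0)=\emptyset}z_j\mathbf a_j\Big\|_2^2 .$$

By Lemma 3.4(b), the last sum contains only near indices with probability at least $1-n(1-p)^R$. The right side is therefore at least $D-2n(1-p)^R$. It remains to bound $D$.

*Step 4: Orthogonality near the target.* By the girth assumption, the nodes within distance $R$ of $\beta_0$ form a tree rooted at $\beta_0$, and they lie over distinct nodes of $\mathcal G_0$. In particular, distinct frame nodes of the tree have distinct tensor factors. Applying one permutation matrix to all vectors, we may assume that the root has $\mathbf P=\mathbf I$. The matrix $\mathbf P$ of a tree node then acts only on $\mathbb R^r$ and on the factors of the frame nodes along its path from the root.

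Let $\alpha$ be a frame node of the tree. Let its parent $\beta$ have type $\sigma$ and matrix $\mathbf P_\beta$. Then $\mathbf F_\alpha=\mathbf P_\beta\mathbf I_\alpha\sigma^{-1}$. Define

$$\mathcal N_\alpha:=\mathbf F_\alpha\big((\operatorname{range}\sigma\mathbf J)^\perp\big)=\mathbf P_\beta\mathbf I_\alpha(\mathbb R^r\otimes\mathbf u^\perp).$$

Since $\mathbf P_\beta$ does not act on the factor of $\alpha$, vectors of $\mathcal N_\alpha$ lie in $\mathbf u^\perp$ in that factor. If a tree node is neither $\alpha$ nor a descendant of $\alpha$, every vector in the range of its isometry has $\mathbf u$ in that factor. Therefore

$$\mathcal N_\alpha\text{ is orthogonal to the ranges at all tree nodes outside the subtree of }\alpha. \tag{8}$$

*Step 5: A dual certificate.* Since the selection is conflict-free, at most one position $i$ is selected at each frame node. We construct a vector $\boldsymbol\nu$ orthogonal to all near $\mathbf a_j$. Start from

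$$\boldsymbol\nu=\mathbf T\,c_\tau(\bar{\mathbf g})/\sqrt r,$$

with $c_\tau$ applied entrywise, and visit the frame nodes of the tree in order of depth.

On reaching $\alpha$, with parent $\beta$ of type $\sigma$, we have $\boldsymbol\nu\perp\mathcal N_\alpha$ by (8). By (7),

$$\mathbf v:=\mathbf F_\alpha^T\boldsymbol\nu=\sigma\mathbf J\,\mathbf T_\beta^T\boldsymbol\nu .$$

Thus $\mathbf v$ is constant on each of $r$ classes of $b$ coordinates, and $\|\mathbf v\|_\infty=\|\mathbf T_\beta^T\boldsymbol\nu\|_\infty/\sqrt b$.

If no position is selected at $\alpha$, put $\mathbf v'=\mathbf v$. If position $i$ is selected, form $\mathbf v'$ by setting entry $i$ to zero and multiplying the other entries of its class by $b/(b-1)$. Add $\mathbf F_\alpha(\mathbf v'-\mathbf v)$ to $\boldsymbol\nu$.

The vector $\mathbf v'-\mathbf v$ sums to zero on each class, so this correction lies in $\mathcal N_\alpha$. When position $i$ is selected, the correction raises $\|\boldsymbol\nu\|_2^2$ by exactly $v_i^2\,b/(b-1)$. By (8), later corrections leave $\mathbf F_\alpha^T\boldsymbol\nu=\mathbf v'$ unchanged, and no correction changes $\mathbf T^T\boldsymbol\nu$. The final $\boldsymbol\nu$ is therefore orthogonal to every near $\mathbf a_j$.

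For a child $\beta'$ of $\alpha$, (7) gives $\|\mathbf T_{\beta'}^T\boldsymbol\nu\|_\infty\le\sqrt b\,\|\mathbf v'\|_\infty$. By induction, a frame node at depth $2j+1\le R$ has

$$\|\mathbf v\|_\infty\le\frac{\tau}{\sqrt k}\Big(\frac b{b-1}\Big)^j .$$

There are at most $n$ nonzero corrections, so

$$\|\boldsymbol\nu\|_2^2\le\frac1r\sum_jc_\tau(\bar g_j)^2+\frac{n\tau^2}k\Big(\frac b{b-1}\Big)^R,\qquad\langle\boldsymbol\nu,\mathbf t^\circ\rangle=\frac1r\sum_j\bar g_j\,c_\tau(\bar g_j).$$

Finally, $D\ge2\langle\boldsymbol\nu,\mathbf t^\circ\rangle-\|\boldsymbol\nu\|_2^2$. Together with Step 3, this proves (6). ∎

## IV. Analysis of the Proposed Algorithm and Its Optimality

### A. Analysis of the Reweighted Filter Algorithm

**Theorem 4.1:** On every $(\mu,\eta)$-instance and for every integer $s\ge1$, the output of Table I is $s$-sparse and satisfies

$$\frac1K\,\mathbb E\|\mathbf y-\mathbf A\widehat{\mathbf x}\|_2^2\le\Phi_\mu(s/K)+2\eta+\eta^2+\frac1s .$$

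*Proof:* Fix $\mathbf y$, and let $\mathbf w$ attain (3) for the chosen $\mathbf\Theta$. If $j_1,\ldots,j_s$ are the sampled indices, then $\mathbf z=\sum_t(w_{j_t}/\theta_{j_t})\boldsymbol\delta_{j_t}$ is supported in $T$ and has mean $\mathbf w$. Since the samples are independent and the columns have unit norm,

$$\mathbb E\|\mathbf y-\mathbf{Az}\|_2^2\le\|\mathbf y-\mathbf{Aw}\|_2^2+\sum_jw_j^2/\theta_j .$$

The least squares fit on $T$ does at least as well. Its expected squared residual is thus at most the minimum in (4).

Let $L=s/K$ and take $\tau$ from Lemma 3.1. Evaluate (4) at $\mathbf w'=\mathbf x-c_\tau(\mathbf x)$, for which $\mathbf y-\mathbf{Aw}'=\mathbf A\,c_\tau(\mathbf x)+\mathbf e$. The entries of $c_\tau(\mathbf x)$ are independent and centered. Hence

$$\mathbb E\|\mathbf y-\mathbf{Aw}'\|_2^2\le K\big(\mathbb E\,c_\tau(g)^2+2\eta+\eta^2\big).$$

Also, $\|\mathbf w'\|_1$ is a sum of $K$ independent terms, each with mean $L\tau$ and variance at most one. So $\mathbb E\|\mathbf w'\|_1^2/s\le KL\tau^2+K/s$. Adding the two bounds and applying Lemma 3.1 completes the proof. ∎

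### B. The Matching Lower Bound

**Theorem 4.2:** Fix $\mu$ and $L,\eta,\epsilon>0$. Suppose that a randomized polynomial time algorithm has the following property. On every $(\mu,\eta)$-instance with $\mathbf A_S^T\mathbf A_S=\mathbf I$, with probability at least $\epsilon$, it returns $\mathbf z$ with

$$\|\mathbf z\|_0\le LK,\qquad\|\mathbf y-\mathbf{Az}\|_2^2\le(\Phi_\mu(L)-\epsilon)K. \tag{9}$$

Then NP = RP. The reduction calls the algorithm only on rational inputs with $m,N=O(K)$.

*Proof:* *Parameters.* Take $\tau$ from Lemma 3.1. Choose $0<\xi<1/4$ such that $2\tau\xi\le\epsilon/4$ and $16\xi^2/\eta^2\le\epsilon/2$.

Choose a perfect square $r$ and rationals $\bar g_1\le\cdots\le\bar g_r$ whose uniform law $\bar\mu$ satisfies $W_2(\bar\mu,\mu)\le\xi$. Then $\|\bar{\mathbf g}\|_2^2\le2r$. Choose $0<p\le\xi^2$ with $\sqrt p$ and $\sqrt{1-p}$ rational. For a large perfect square $b$, put

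$$k=rb,\qquad R=\sqrt b,\qquad n_0=k^2,\qquad\gamma=k^{-7}.$$

Let $\hat\mu_k$ be the empirical law of $k$ independent samples from $\mu$. Since $\mu$ has finite variance, $\mathbb EW_2^2(\hat\mu_k,\mu)\to0$ as $k\to\infty$ [19]. Moreover, $(b/(b-1))^R\to1$ and $k(1-p)^R\to0$ as $b\to\infty$. Fix $b$ so large that $\mathbb EW_2^2(\hat\mu_k,\mu)\le\xi^2$ and

$$L\tau^2\Big[\Big(\frac b{b-1}\Big)^R-1\Big]+2kL(1-p)^R+\frac{2L+2}k\le\frac\epsilon4. \tag{10}$$

Apply Lemma 3.2 with $k$ and $\gamma$, and then Lemma 3.5 with the resulting $\Sigma$. The gadget is rational and does not depend on the Label Cover instance.

*Reduction.* Build $\mathbf A$ as in Section III. Draw a uniformly random linear order on $V$. For each tuple $h$, let $\sigma_h$ be the permutation that moves the $j$th coordinate to the position of the $j$th smallest vertex of $h$. Draw the targets $\mathbf t_h\sim\mathcal P_{\sigma_h}$ independently, and form $\mathbf y$ by (5).

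Run the algorithm. Accept if its output is $LK$-sparse and has squared residual at most $\kappa K$, where $\kappa$ is a fixed rational strictly between $\Phi_\mu(L)-\epsilon$ and $\Phi_\mu(L)-\epsilon/2$.

*NO case.* The Lipschitz property of $\rho_\tau$ gives

$$\frac1r\sum_j\rho_\tau(\bar g_j)\ge\mathbb E\rho_\tau(g)-2\tau\xi .$$

Apply Lemma 3.3 with the affine function (6). By (10) and Lemma 3.1, every $LK$-sparse $\mathbf z$ satisfies

$$\frac1K\|\mathbf y-\mathbf{Az}\|_2^2\ge\mathbb E\rho_\tau(g)-L\tau^2-\frac\epsilon2=\Phi_\mu(L)-\frac\epsilon2 .$$

The reduction therefore never accepts.

*YES case.* Fix a labeling $(\lambda_v),(\ell_w)$ that satisfies all edges. We give a second way to generate the law of $\mathbf y$, which is used only in the analysis.

For each tuple $h=(w;v_1,\ldots,v_k)$, independently draw a matrix $\mathbf M_h$ and targets $(\mathbf t_{h,\sigma})_\sigma$ as in Lemma 3.5(a), with label $\ell_w$. For each $v$, select the column of $\mathbf A$ with label $\lambda_v$ that uses the $i$th column of $\mathbf M_h$ whenever $v_i=v$. This column exists because all edges are satisfied. The $K$ selected columns are orthonormal. Let $S$ be their index set.

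Independently of these choices, give the selected columns i.i.d. amplitudes $g_v\sim\mu$. This defines $\mathbf x$. Order $V$ by the values $g_v$, breaking ties at random. This order is uniform. Define $\sigma_h$ from it, and take $\mathbf t_h=\mathbf t_{h,\sigma_h}$. Given the order, the targets are independent with laws $\mathcal P_{\sigma_h}$. Hence $\mathbf y$ has exactly the law produced by the reduction.

Let $\mathbf g_h=(g_{v_1},\ldots,g_{v_k})^T$. Block $h$ of $\mathbf{Ax}$ equals $\sqrt{k/d}\;\mathbf M_h\mathbf g_h/\sqrt k$. Both $\sigma_h^{-1}\mathbf g_h$ and $\mathbf g^*$ are sorted, so $\|\mathbf g_h-\sigma_h\mathbf g^*\|_2/\sqrt k$ is distributed as $W_2(\hat\mu_k,\bar\mu)$. Lemma 3.5(a) now gives

$$\Big(\mathbb E\|\mathbf t_h-\mathbf M_h\mathbf g_h/\sqrt k\|_2^2\Big)^{1/2}\le2\sqrt p+2\xi\le4\xi .$$

Thus $\mathbf e=\mathbf y-\mathbf{Ax}$ satisfies $\mathbb E\|\mathbf e\|_2^2\le16\xi^2K$. By Markov's inequality, $\|\mathbf e\|_2>\eta\sqrt K$ with probability at most $\epsilon/2$.

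If we replace $\mathbf e$ by zero on that event and condition on $S$, we obtain a $(\mu,\eta)$-instance. So (9) holds for the actual $\mathbf y$ with probability at least $\epsilon-\epsilon/2$, and the reduction accepts with at least this probability. Independent repetition gives an RP algorithm for an NP-hard problem. ∎

### C. Noiseless Measurements and Tight Frames

The noise in Theorem 4.2 is used to obtain the exact constant. For Bernoulli amplitudes, hardness itself does not need it.

**Theorem 4.3:** Let $\mu$ be uniform on $\{\pm1\}$, and fix $L,\epsilon>0$. Unless NP = RP, no randomized polynomial time algorithm returns, with probability at least $\epsilon$, an $LK$-sparse $\mathbf z$ with

$$\|\mathbf y-\mathbf{Az}\|_2^2\le\Big(\frac1{1+2L}-\epsilon\Big)K$$

on every $(\mu,0)$-instance satisfying $\mathbf A_S^T\mathbf A_S=\mathbf I$ and $\mathbf{AA}^T=(N/m)\mathbf I$.

*Proof:* Take $k=2$. Index an orthonormal basis $(\boldsymbol\delta_u)$ by $u\in\mathbb F_2^\Sigma$, and regard each $\ell\in\Sigma$ as a coordinate vector of $\mathbb F_2^\Sigma$. The targets are the vectors $\pm\boldsymbol\delta_u$, and

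$$\mathcal C_{\ell,1}=\Big\{\pm\frac{\boldsymbol\delta_u+\boldsymbol\delta_{u+\ell}}{\sqrt2}\Big\}_u,\qquad\mathcal C_{\ell,2}=\Big\{\pm\frac{\boldsymbol\delta_u-\boldsymbol\delta_{u+\ell}}{\sqrt2}\Big\}_u .$$

The reduction draws the targets independently and uniformly.

*Tightness.* Each $\mathcal C_{\ell,i}$ is closed under negation, so $\mathbf{AA}^T$ is block diagonal. Let $\mathbf X_\ell$ denote translation by $\ell$. The sum of $\mathbf{cc}^T$ is $\mathbf I+\mathbf X_\ell$ over $\mathcal C_{\ell,1}$ and $\mathbf I-\mathbf X_\ell$ over $\mathcal C_{\ell,2}$. All these sets have the same size, and the maps $\pi_{vw}$ have equal fibers. The translations therefore cancel, and every diagonal block is the same multiple of $\mathbf I$. Taking the trace shows that the multiple is $N/m$.

*YES case.* For each tuple, choose independent uniform signs $s_1,s_2$ and a uniform $u$. With $\ell=\ell_w$, put

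$$\mathbf c_1=s_1\frac{\boldsymbol\delta_u+\boldsymbol\delta_{u+\ell}}{\sqrt2},\qquad\mathbf c_2=s_2\frac{\boldsymbol\delta_u-\boldsymbol\delta_{u+\ell}}{\sqrt2}.$$

As before, these choices specify $K$ orthonormal columns. For any signs $g_1,g_2$, the vector $(g_1\mathbf c_1+g_2\mathbf c_2)/\sqrt2$ is a uniform target. Hence $\mathbf{Ax}$, with independent Bernoulli amplitudes, has exactly the law of $\mathbf y$.

*NO case.* View a conflict-free selection of $n$ vectors as $n$ edges $\{u,u+\ell\}$. For a target $\pm\boldsymbol\delta_{u_0}$, the connected component $\Gamma$ of $u_0$ has at most $n+1$ vertices. Let $\Sigma_1$ be the set of labels used at position 1, and put

$$\boldsymbol\nu=\sum_{u\in\Gamma}(-1)^{\sum_{\ell\in\Sigma_1}u_\ell}\,\boldsymbol\delta_u .$$

Within $\Gamma$, the entries of $\boldsymbol\nu$ change sign across edges of position 1 and agree across edges of position 2. So $\boldsymbol\nu$ is orthogonal to every selected vector, and the target has squared distance at least $1/(n+1)$ from their span.

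Apply Lemma 3.3 with $f(n)=1/(n+1)$, taking $n_0$ large and then $\gamma$ small. Every $LK$-sparse vector has squared residual at least $(1/(1+2L)-\epsilon/2)K$. The conclusion follows as in Theorem 4.2. ∎

## V. Implications of the Proposed Approach

*Choice of power series.* The lower bounds cover the PSIHT and PSHTP algorithms of [1] with any efficiently evaluated $q$ and polynomially many iterations. The series may depend on $\mathbf A$, $\mathbf y$ and $\mu$, and may change between iterations. Unless NP = RP, no such choice improves by a constant on $\Phi_\mu(L)$ over all matrices and supports, at any fixed positive noise level. On the matrices of Theorem 4.3, every $q(\mathbf{AA}^T)$ is just a step size.

*Gaussian versus Bernoulli amplitudes.* For Bernoulli amplitudes, $\tau=1/(1+L)$ and $\Phi_\mu(L)=1/(1+L)$. This is the largest possible value, because the triangle inequality gives $\mathbb E(|g|-\tau)_+^2\ge(1-\tau)_+^2$ for every unit variance law.

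For Gaussian amplitudes, Lemma 3.1 and integration by parts give

$$\Phi_\mu(L)=\mathbb E[g\,c_\tau(g)]=\Pr(|g|\le\tau).$$

At $L=1$, we have $\tau\approx0.436$ and $\Phi_\mu(1)\approx0.337$. Thus, in the limit of small noise and unless NP = RP, the best efficient guarantee with $K$ terms is to explain one half of the energy of a Bernoulli signal and about $66\%$ of that of a Gaussian signal. The true signal explains almost all of it. For every $\mu$, Lemma 3.1 also gives $\Phi_\mu(L)\sim(\mathbb E|g|)^2/L$ as $L\to\infty$.

*What randomness contributes.* If the amplitudes may depend on the matrix, no constant fraction of the energy can be guaranteed unless NP = RP. To see this, multiply the instances of Theorem 4.3 by

$$\mathbf Z=\mathbf I-(1-\delta)\,\mathbf{yy}^T/\|\mathbf y\|_2^2$$

and renormalize the columns. Exact solutions survive. In the NO case, a lower bound $c$ on the relative squared residual becomes at least $c/(c+\delta^2)$, which tends to one as $\delta\to0$. Independent amplitudes therefore lower the threshold from $1$ to $\Phi_\mu(L)$.

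*Scope.* The results concern the fit in (1), and the hard matrices are not claimed to have small RICs. The ratio $L$ is fixed, and the constants in $m,N=O(K)$ are very large. The exact threshold is proved for arbitrarily small but positive bounded noise. With no noise, we have located the Bernoulli threshold only between $1/(1+2L)$ and $1/(1+L)$, and we have proved no lower bound for Gaussian amplitudes.
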